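# BEYOND ORDERED SMOOTHERS: THE FOUR POSSIBLE RATES OF REGRET FOR CLASSES OF COORDINATE PROJECTIONS

Claude

*Autonomous unpublished manuscript*

The mean of an $n$-dimensional Gaussian vector with independent coordinates and known common variance is to be estimated under quadratic loss, nearly as well as by the best of a class of coordinate projections. For nested projections the excess risk is known to be bounded. We determine its order for every class. The minimax excess risk, taken over all estimators and the least favorable design, is either bounded or of exact order $\log\log n$, $\log n$ or $n$. Three finite patterns decide which case occurs: trees, matchings and shattered sets. In particular, the excess risk is bounded if and only if the class avoids some matching and some tree. The rate $\log\log n$ already arises when one nested family is applied to the residuals of another. For general diagonal smoothers with entries in $[0,1]$, a dimension-free oracle inequality holds on all designs only if a nested family matches the oracle risk up to a constant factor.

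*Key words and phrases.* Ordered linear smoothers, model selection, oracle inequality, Stein estimation, Fisher information.

**1. Introduction.** Suppose that we observe

$$Y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $\sigma^2$ is known and $\mu\in\mathbb R^n$ is arbitrary. A *model* $F\subset\{1,\dots,n\}$ stands for the estimator which keeps the coordinates in $F$ and sets the others to zero. Its risk is

$$\mathrm{MSE}_\mu(F)=\sum_{i\notin F}\mu_i^2+\sigma^2|F|.$$

After a rotation, every family of commuting orthogonal projections has this form. The smallest risk in a given family is the *oracle risk* $\mathrm{MSE}^*_\mu$. We ask how much is lost by not knowing which model attains it.

Nested models are ordered linear smoothers in the sense of Kneip (1994). For such smoothers he proved, also under sub-Gaussian errors, that Mallows' $C_L$ loses at most a constant multiple of $\sigma$ in root risk. Chernousova, Golubev and Krymova (2013) obtained an excess risk logarithmic in the oracle risk. Bellec and Yang (2020) reduced it to $C\sigma^2$, and to $C\sigma^2(1+\log m)$ for a union of $m$ ordered families. For $m$ arbitrary projections, Leung and Barron (2006) constructed an estimator with

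$$E\|\hat\mu-\mu\|^2\le \mathrm{MSE}^*_\mu+4\sigma^2\log m\qquad\text{for all }\mu.\tag{1.2}$$

The order $\log m$ is optimal for the worst family of that size [cf. Bellec (2018)]. Upper bounds for other families are given by Beran and Dümbgen (1998) and Birgé and Massart (2001).

These are sufficient conditions. They do not say which families can be tuned at bounded cost, or how the cost behaves for the others.

A notable feature of Kneip's theorem is that it requires nothing of the design. We retain this feature. Let $\mathbf F$ be a nonempty class of subsets of a set $\mathcal X$. A *design* attaches a label $x_i\in\mathcal X$, such as a frequency, to each coordinate, and $F\in\mathbf F$ then acts as the model $\{i:x_i\in F\}$. Define the *regret*

$$\rho_n(\mathbf F)=\sigma^{-2}\sup_{x}\ \inf_{\hat\mu}\ \sup_\mu\Big(E\|\hat\mu-\mu\|^2-\mathrm{MSE}^*_\mu\Big),\tag{1.3}$$

where $x$ runs over the designs with at most $n$ points and $\hat\mu$ over all estimators.

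Our main result is that $\rho_n(\mathbf F)$ is bounded or has exact order $\log\log n$, $\log n$ or $n$, with a combinatorial criterion for each case. The first three cases can be seen with just two nested families of coordinate projections $P_a$ and $Q_b$, whose orderings of the coordinates are determined by the design:

| Candidates | Regret |
|---|---|
| $P_a$ or $Q_b$ | bounded |
| $P_a+Q_b(I-P_a)$ | of order $\log\log n$ |
| $Q_bP_a$ | of order $\log n$ |

The bounded case also contains classes which are not finite unions of ordered families.

Section 2 defines the patterns and gives examples. Section 3 states the oracle inequalities and the classification. Section 4 treats general diagonal smoothers, and Section 5 draws conclusions. Proofs are in the Appendix.

**2. Matchings and trees.** A finite set is *shattered* by $\mathbf F$ if each of its subsets is its intersection with some $F\in\mathbf F$. We need two further patterns.

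DEFINITION. (i) $\mathbf F$ contains a *matching of size $m$* if there are points $x_1,\dots,x_m$ and models $F_1,\dots,F_m\in\mathbf F$ such that $x_i\in F_j$ exactly when $i=j$.

(ii) Let $L\ge1$ and $M\ge2$. $\mathbf F$ contains an *$(L,M)$-tree* if there are points $x_\tau$, indexed by the nonempty words $\tau$ of length at most $L$ over $\{1,\dots,M\}$, and models $F_\omega\in\mathbf F$, indexed by the words of length $L$, such that

$$x_\tau\notin F_\omega\iff \tau\text{ is a prefix of }\omega.$$

A word counts as a prefix of itself.

In a matching each model *keeps* one point. In a tree each model *discards* one path. For comparison, the star number of Hanneke and Yang (2015), which characterizes bounded doubling dimension, counts changes of one point in either direction. For (1.3) the two directions behave quite differently.

EXAMPLE 1 (Unions of ordered families). The models in a matching or a tree are pairwise incomparable. Hence a union of $m$ nested families contains no matching of size $m+1$ and no $(1,m+1)$-tree.

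EXAMPLE 2 (Removing an unknown band). Let $\mathbf F$ consist of the complements of intervals in $\mathbb R$. There is no matching of size 3, since an interval cannot omit only the middle one of three points. There is no $(2,3)$-tree, since $x_1$ would be adjacent to each of $x_{11},x_{12},x_{13}$ among the points of the tree. Yet on $n$ distinct points this class is not a union of fewer than $n$ nested families. The bounds of Bellec and Yang and of Leung and Barron therefore give only $O(\log n)$.

EXAMPLE 3 (Smoothing the residuals). Let $\mathcal X=\mathbb R^2$ and $F_{a,b}=\{(x',x''):x'\le a\text{ or }x''\le b\}$. This is the second row of the table. Each point of a matching has the strictly smallest first or second coordinate, so matchings have size at most 2.

All trees occur, however. Let $\alpha(\tau)$ be the rank of $\tau$ in dictionary order, and $\alpha'(\tau)$ its rank when the alphabet is reversed. Then $\tau$ is a prefix of $\omega$ exactly when $\alpha(\tau)\le\alpha(\omega)$ and $\alpha'(\tau)\le\alpha'(\omega)$. Take $x_\tau=(-\alpha(\tau),-\alpha'(\tau))$, $a=-\alpha(\omega)-1$ and $b=-\alpha'(\omega)-1$.

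EXAMPLE 4 (Truncation in two directions). Let $F_{a,b}=\{x'\le a,\ x''\le b\}$. Points on a decreasing line give matchings of every size, and no three points are shattered.

**3. Basic results.** The first theorem concerns a single design. Its constants do not depend on the dimension or on the number of models.

THEOREM 1. *Assume* (1.1). *Let $\mathbf F$ be a nonempty family of subsets of $\{1,\dots,n\}$ which contains no matching of size $s+1$, where $s\ge1$.*

(i) *There are an estimator $\hat\mu$ and a constant $C$, depending only on $s$, such that for all $\mu$*

$$E\|\hat\mu-\mu\|^2\le\min_{F\in\mathbf F}\Big\{\mathrm{MSE}_\mu(F)+C\sigma^2\log\log(|F|+16)\Big\}.$$

(ii) *If $\mathbf F$ also contains no $(L,M)$-tree, there are an estimator $\hat\mu$ and a constant $C$, depending only on $s,L,M$, such that for all $\mu$*

$$E\|\hat\mu-\mu\|^2\le \mathrm{MSE}^*_\mu+C\sigma^2 .$$

Together with (1.2), these bounds give the correct order for every class.

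THEOREM 2. *Assume* (1.1). *For each nonempty class $\mathbf F$ exactly one of the following holds as $n\to\infty$, with constants depending on $\mathbf F$.*

(i) *$\mathbf F$ shatters arbitrarily large sets, and $\rho_n(\mathbf F)\asymp n$.*

(ii) *The shattered sets have bounded size, $\mathbf F$ contains matchings of all sizes, and $\rho_n(\mathbf F)\asymp\log n$.*

(iii) *The matchings have bounded size, $\mathbf F$ contains an $(L,M)$-tree for all $L,M$, and $\rho_n(\mathbf F)\asymp\log\log n$.*

(iv) *The matchings have bounded size, some $(L,M)$-tree is absent, and $\sup_n\rho_n(\mathbf F)<\infty$.*

Examples 1 and 2 fall under (iv), Example 3 under (iii) and Example 4 under (ii). The class of all subsets of an infinite set falls under (i). Cases (i) and (ii) rest on the familiar cost of locating a spike [cf. Donoho and Johnstone (1994)]. The substance of the theorem lies in (iii) and (iv).

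The two mechanisms can be described informally. Put a very diffuse prior on the means attached to a tree. If a node has enough children, one of them has a mean near zero, so the oracle can discard a whole path. The prior is too flat for an estimator to gain as much. To keep it so, the number of nodes is squared from one level to the next, and $n$ points allow a depth of order $\log\log n$.

For the upper bound, the difficulty is that arbitrarily many models can look equally good. We show that they then discard many disjoint groups of moderately small observations. Unless a deep tree accounts for these groups, their presence forces the marginal law of $Y$ to have large Fisher information. By the identity of Brown (1971), this information is the risk that can be saved by shrinkage. The saving pays for the search. Thus the Stein effect takes the place of the entropy bound which ordering would provide.

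**4. A generalization.** Let $\Phi$ be a nonempty class of functions $\phi:\mathcal X\to[0,1]$. On a design, $\phi$ acts as the smoother $\operatorname{diag}(\phi(x_i))$, with risk

$$\mathrm{MSE}_\mu(\phi)=\sum_i(1-\phi(x_i))^2\mu_i^2+\sigma^2\sum_i\phi(x_i)^2 .$$

This is Kneip's framework without the ordering condition. Write $\mathrm{MSE}^*_\mu$ for the infimum over $\Phi$. The next result shows that an ordered family lies behind every dimension-free oracle inequality valid on all designs.

THEOREM 3. *Under* (1.1) *the following are equivalent.*

(a) *There is a finite nondecreasing function $\Psi$ such that, on every design, some estimator has risk at most $\sigma^2\Psi(\mathrm{MSE}^*_\mu/\sigma^2)$ for all $\mu$.*

(b) *There is $K<\infty$ such that, on every design, some nested family of models has oracle risk at most $K\,\mathrm{MSE}^*_\mu$ for all $\mu$.*

**5. Conclusions.** For projections, Theorem 2(iv) is the necessary and sufficient replacement for the ordering condition when bounded excess risk is required on all designs.

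Oracle inequalities for projections also improve themselves. Suppose that (a) holds with some $\Psi$, however fast it grows. Then matchings have bounded size, by (A.13) below. Since $\sigma^2|F|\le\mathrm{MSE}_\mu(F)$, Theorem 1(i) gives (a) with

$$\Psi(t)=t+C\log\log(t+16).$$

By Theorem 2, this remainder either has the optimal order or can be replaced by a constant.

The scope of these results should be kept in mind. The benchmark is the smallest risk, not the smallest realized loss. The lower bounds concern the least favorable design, and particular designs may be cheaper. The four rates are established for projections only. Finally, the estimators in Theorem 1 come from a minimax argument, the constants are large, and no efficient algorithm is claimed.

## APPENDIX

We take $\sigma=1$. Lemmas 1 and 2 show that many disjoint groups of small coordinates require large Fisher information. They use two devices from spectral theory, decomposition into cubes and smooth localization. Lemmas 3 and 4 are combinatorial. Lemma 5 is the Bayesian form of Theorem 1.

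Let $J$ be a finite set and $r,d\ge1$ integers. Call a family $\mathcal T$ of subsets of $J$ *$(r,d)$-sparse* if, for all $U\subset J$ and $j\ge1$, at most $r^j(|U|+1)^d$ of the $j$-subsets of $U$ are contained in a member of $\mathcal T$.

For $y\in\mathbb R^J$ put $V_R(y)=\{i:|y_i|<R\}$. Let $\nu_m(y,R)$ be the largest number of pairwise disjoint $m$-sets, each contained in some $B\in\mathcal T$ with $B\subset V_R(y)$. For $\psi$ in the Sobolev space $H^1(\mathbb R^J)$ write

$$\mathcal E(\psi)=\int\big(\psi^2+\|\nabla\psi\|^2\big).$$

Throughout, $k=1002\,d$.

LEMMA 1. *Let $\mathcal T$ be $(r,d)$-sparse, $m>k$ and $R\ge\max(r^2,m,2)$. Put*

$$A=\{y:\ \nu_m(y,R)\ge R^6,\ \ \nu_{m-k}(y,R^2)<R^{500}\}.$$

*Then $\int_A\psi^2\le R^{-2}\mathcal E(\psi)$ for all $\psi\in H^1(\mathbb R^J)$.*

PROOF. Up to a null set, divide $\mathbb R^J$ into open cubes of side $2R^2$ with centers in $2R^2\mathbb Z^J$. The set $V=V_{R^2}(y)$ is constant on each cube. Fix a cube which meets $A$. Let $U\subset V$ be the union of a collection attaining $\nu_{m-k}(y,R^2)$ there. Then $|U|+1\le R^{501}$.

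Let $\mathcal K$ consist of the $k$-subsets of $U$ which lie in a member of $\mathcal T$. By sparsity,

$$|\mathcal K|\le R^{k/2}R^{501d}=R^k .$$

By maximality of the collection, each $m$-set counted by $\nu_m(y,R)$ has fewer than $m-k$ points outside $U$. It therefore contains a member of $\mathcal K$. So on $A$ the set $V_R(y)$ contains $j=\lceil R^6\rceil$ disjoint members of $\mathcal K$.

Under the uniform law on the cube, the points of $V$ belong to $V_R(y)$ independently with probability $1/R$. Consequently

$$P(A)\le(|\mathcal K|R^{-k})^j/j!\le e^{-j},\qquad E\exp(j1_A)\le2 .$$

The uniform law on a cube of side $\ell$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(\psi^2)\le2(\ell/\pi)^2E\|\nabla\psi\|^2$ in every dimension [Bakry, Gentil and Ledoux (2014), Chapter 5]. The variational inequality for entropy now gives

$$jE(\psi^21_A)\le\operatorname{Ent}(\psi^2)+(\log 2)E\psi^2\le R^4E\big(\psi^2+\|\nabla\psi\|^2\big).$$

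Divide by $j$ and sum over the cubes. □

The *link* of a point $v$ is $\mathcal T/v=\{B\setminus\{v\}:v\in B\in\mathcal T\}$. Fix an integer $Q\ge1$. Call $\mathcal T$ *0-rich* if it is nonempty, and *$L$-rich* if at least $Q$ points have an $(L-1)$-rich link. If every member of $\mathcal T'$ lies in a member of $\mathcal T$, then sparsity passes from $\mathcal T$ to $\mathcal T'$. By induction, richness passes from $\mathcal T'$ to $\mathcal T$.

LEMMA 2. *Let $\mathcal T$ be an $(r,d)$-sparse family of $m$-sets, where $m>kL$ and $L\ge0$. Assume that*

(a) *$|J|<2^{2^L}$, or*

(b) *$\mathcal T$ is not $L$-rich.*

*Then for all integers $R\ge\max(r^2,m,Q,5)$ and all $\psi\in H^1(\mathbb R^J)$,*

$$\int_{\{\nu_m(y,R)\ge R^7\}}\psi^2\le R^{-1}\mathcal E(\psi).\tag{A.1}$$

PROOF. (a) Put $R_j=R^{2^j}$. The inequality $\nu_{m-kj}(y,R_j)\ge R_j^6$ holds for $j=0$ on the set in (A.1). It fails for $j=L$, because $R_L^6>|J|$. So for some $j<L$ it holds at $j$ and fails at $j+1$. Then $y$ lies in the set $A$ of Lemma 1 with parameters $m-kj$ and $R_j$. Since $\sum_jR_j^{-2}\le R^{-1}$, (A.1) follows.

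(b) We use induction on $L$. For $L=0$ the family is empty and there is nothing to prove.

Let $L\ge1$. Fewer than $Q$ points have an $(L-1)$-rich link. Delete all members containing such a point. No link of the remaining family is $(L-1)$-rich, and $\nu_m$ has decreased by less than $Q$. From now on $\mathcal T$ and $\nu$ refer to this family. It suffices to bound the integral over $\{\nu_m(y,R)\ge R^6\}$.

For each such $y$ there is $T\in\{R,R^3,R^9,\dots\}$ with $\nu_m(y,T)\ge T^6$ and $\nu_m(y,T^3)<T^{18}$, since $\nu_m\le|J|$. Fix $T$. By Lemma 1, the part where $\nu_{m-k}(y,T^2)<T^{500}$ contributes at most $T^{-2}\mathcal E(\psi)$. We prove the same bound for

$$A'=\{y:\ \nu_m(y,T^3)<T^{18},\ \ \nu_{m-k}(y,T^2)\ge T^{500}\}.$$

Summation over $T$ then gives $4R^{-2}\mathcal E(\psi)$, which proves (A.1).

For each $z$ with $\nu_{m-k}(z,T^2+1)\ge T^{500}$, choose $T^{500}$ pairs $C_j\subset B_j\subset V_{T^2+1}(z)$, where $B_j\in\mathcal T$ and the $C_j$ are disjoint $(m-k)$-sets. Let the choice depend only on $V_{T^2+1}(z)$. Call $v$ *popular for $z$* if $v\in B_j$ for at least $T^{481}$ indices $j$. For other $z$ no point is popular. In either case at most $mT^{19}\le T^{20}$ points are popular.

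Let $Z$ have independent coordinates with density $\cos^2(\pi z/2)$ on $(-1,1)$, and put

$$\chi_v(y)=P(v\text{ is popular for }y+Z).$$

These functions are continuously differentiable. The scores of the coordinates of $Z$ are orthogonal and have variance $\pi^2$. Differentiating the convolution and applying Bessel's inequality gives the second of the bounds

$$\sum_v\chi_v\le T^{20},\qquad\|\nabla\chi_v\|^2\le\pi^2\chi_v .$$

It follows that

$$\sum_v\mathcal E(\chi_v\psi)\le21\,T^{20}\mathcal E(\psi).\tag{A.2}$$

Let $y\in A'$, and let $U$ be the union of a largest disjoint collection of members of $\mathcal T$ within $V_{T^3}(y)$. Then $|U|\le T^{19}$, and $U$ meets every member within $V_{T^3}(y)$. For every value of $Z$,

$$V_{T^2}(y)\subset V_{T^2+1}(y+Z)\subset V_{T^3}(y).$$

Thus the pairs exist for $y+Z$, each $B_j$ meets $U$, and some point of $U$ is popular. Hence $\chi_v(y)\ge T^{-19}$ for some $v\in U$.

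Let $\mathcal T_v$ consist of the $(m-k)$-subsets of members of $\mathcal T/v$. This family is sparse and not $(L-1)$-rich. At most one $C_j$ contains $v$. So $\chi_v(y)>0$ implies that $V_{T^3}(y)$ contains at least $T^{481}-1\ge(T^{62})^7$ disjoint members of $\mathcal T_v$. Apply the induction hypothesis to $\mathcal T_v$, the radius $T^{62}$ and the function $\chi_v\psi$. With (A.2) we obtain

$$\int_{A'}\psi^2\le T^{38}\,T^{-62}\sum_v\mathcal E(\chi_v\psi)\le21\,T^{-4}\mathcal E(\psi)\le T^{-2}\mathcal E(\psi).\qquad\square$$

Now let $\mathbf F$ be as in Theorem 1, and let $\mathcal G=\{F^c:F\in\mathbf F\}$ be the family of discarded sets. For every $N\subset\{1,\dots,n\}$ and $r\ge0$,

$$\Big|\bigcup\{N\setminus G:\ G\in\mathcal G,\ |N\setminus G|\le r\}\Big|\le sr.\tag{A.3}$$

Indeed, in a minimal subfamily with the same union, each set has a point belonging to no other. These points form a matching, so the subfamily has at most $s$ members.

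A shattered set also gives a matching. By the lemma of Sauer (1972), therefore,

$$|\{G\cap U:G\in\mathcal G\}|\le(|U|+1)^s\qquad\text{for all }U.\tag{A.4}$$

In particular, $\mathcal B_{N,r}=\{G\setminus N:G\in\mathcal G,\ |G\setminus N|\le r\}$ is $(r,s)$-sparse. We take $d=s$ from here on.

LEMMA 3. *If $\mathcal B_{N,r}$ is $L$-rich with $Q=3M^{2L}r$, then $\mathbf F$ contains an $(L,M)$-tree.*

PROOF. Choose the points $x_\tau$ at random, level by level. Suppose that the points of the proper prefixes of $\tau$ have been chosen, and that the iterated link at them is $(L-|\tau|+1)$-rich. Choose $x_\tau$ uniformly, with fresh randomness, among $Q$ points at which the next link is $(L-|\tau|)$-rich.

For each word $\omega$ of length $L$, some $G_\omega\setminus N\in\mathcal B_{N,r}$ contains the points on the path to $\omega$. Choose it as a function of these points. If $\tau$ is not a prefix of $\omega$, then $x_\tau$ is uniform on $Q$ points given this path and the points of its own proper prefixes. Hence $P(x_\tau\in G_\omega\setminus N)\le r/Q$.

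There are at most $2M^{2L}$ such pairs $(\tau,\omega)$, so with positive probability none of these events occurs. All chosen points lie outside $N$. The models $G_\omega^c$ thus form a tree. □

Both parts of Theorem 1 are treated together, using a function $m(u)$ of $u\ge0$.

- For (i), let $m(u)=1+k\ell$, where $\ell\ge1$ is the least integer with $u<2^{2^\ell}$. Put $K=5$.
- For (ii), let $m(u)=1+kL$. Put $K=5M^{2L}$.

In either case $m$ is nondecreasing and $m(2u)\le2m(u)$. For a set $N$ write $m_N=m(|N^c|)$. Constants below depend only on $s$ in case (i), and only on $s,L,M$ in case (ii).

Define the *core* of $G\in\mathcal G$ by

$$G^\circ=\bigcap\{G'\in\mathcal G:\ |G\setminus G'|\le2m_G\}.$$

By (A.3),

$$G^\circ\subset G,\qquad|G\setminus G^\circ|\le2s\,m_G\le2s\,m_{G^\circ}.\tag{A.5}$$

For a set $N$ and an integer $r\ge1$, put $R=K(r+m_N)^4$. Let $A_{N,r}$ be the set of $y\in\mathbb R^n$ for which $V_R(y)$ contains $R^7$ disjoint $m_N$-subsets of members of $\mathcal B_{N,r}$. Lemma 2 applies to the family of these subsets, with $J=N^c$. In case (i) use condition (a) with $Q=1$, and in case (ii) use condition (b) and Lemma 3. Integrating over the remaining coordinates yields

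$$\int_{A_{N,r}}\psi^2\le r^{-4}\int\Big(\psi^2+\sum_{i\notin N}(\partial_i\psi)^2\Big),\qquad\psi\in H^1(\mathbb R^n).\tag{A.6}$$

Let $r_N(y)$ be the largest $r$ with $y\in A_{N,r}$, or $0$ if there is none. It is finite, because $A_{N,r}$ is empty when $R^7>n$. Finally put

$$q_y(G,N)=\sum_{i\in G\triangle N}(1+y_i^2).$$

LEMMA 4. *There is a constant $C_1$ with the following property. If the members of a nonempty $\mathcal G'\subset\mathcal G$ have distinct cores, then for all $N$ and $y$*

$$\log\sum_{G\in\mathcal G'}\exp\big(-q_y(G,N)/320\big)\le C_1\big(m_N+r_N(y)\big).$$

PROOF. Write $m=m_N$ and $u=|N^c|$. Let $a(r)$ be the number of $G\in\mathcal G'$ with $q_y(G,N)\le r$. We claim that

$$y\notin A_{N,r}\quad\Longrightarrow\quad a(r)\le2^{5sm}(sr+R^8+1)^s.\tag{A.7}$$

For all $G$ counted by $a(r)$, the sets $N\setminus G$ lie in one set $W$ with $|W|\le sr$, by (A.3). If $r>u/2$, then (A.4) applied to $W\cup N^c$ proves (A.7).

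Let $r\le u/2$. Then $u/2\le|G^c|\le2u$, so that $m\le2m_G\le4m$. Moreover, $G\setminus N$ belongs to $\mathcal B_{N,r}$ and lies in $V_R(y)$. Let $U$ be the union of a largest disjoint collection of $m$-subsets of these sets $G\setminus N$. Since $y\notin A_{N,r}$, we have $|U|\le mR^7\le R^8$. Each $G$ has fewer than $m$ points outside $N\cup U$.

Group the sets $G$ by their intersection with $W\cup U$. By (A.4) there are at most $(sr+R^8+1)^s$ groups. Fix a member $G_0$ of a group. Every $G$ in that group satisfies $|G\setminus G_0|<m$ and $|G_0\setminus G|<m$. The first inequality gives $G^\circ\subset G_0$. The second shows that every $G'$ in the definition of $G^\circ$ satisfies $|G_0\setminus G'|\le5m$. By (A.3), all the sets $G_0\setminus G^\circ$ lie in one set of size at most $5sm$. So the group has at most $2^{5sm}$ distinct cores, and (A.7) follows.

For every $r\ge1$ we have $y\notin A_{N,r+r_N(y)}$. Hence

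$$a(r)\le a(r+r_N(y))\le C\,2^{5sm}\,r^{32s}\big(1+r_N(y)+m\big)^{32s}.$$

The sum in the lemma is at most $\sum_{r\ge1}a(r)e^{-(r-1)/320}$. Take logarithms and use $m\ge1$. □

Let

$$g_G(y)=\sum_{i\in G}(2-y_i^2).$$

Then $n-g_G(Y)$ is Mallows' unbiased estimate of $\mathrm{MSE}_\mu(G^c)$. The next proof starts from exponential weights, as in Leung and Barron (2006). Their entropy is then absorbed by means of (A.6).

LEMMA 5. *There are constants $\lambda,C_2$ such that the following holds. If $Y$ has a density $f$ which is a finite mixture of densities $N(\mu,I_n)$, then its Fisher information $I(f)=E\|\nabla\log f(Y)\|^2$ satisfies*

$$I(f)\ge E\max_{G\in\mathcal G}\{g_G(Y)-\lambda m_{G^\circ}\}-C_2 .$$

PROOF. Put $\lambda=6s+20C_1$. Let $N$ range over the distinct cores, and define

$$S_N(y)=\max_{G:\,G^\circ=N}g_G(y)-\lambda m_N,\qquad w_N=\frac{e^{S_N/20}}{\sum_{N'}e^{S_{N'}/20}} .$$

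These functions are locally Lipschitz. Outside a closed null set, the maximum is attained at a unique, locally constant $G_N\supset N$. Put

$$p_i=\sum_{N\ni i}w_N,\qquad\bar p_i=\sum_{N:\,G_N\ni i}w_N\ \ge p_i,\qquad H=-\sum_Nw_N\log w_N,$$

$$D_1=\sum_i(1+y_i^2)p_i(1-p_i),\qquad D_2=\sum_i(1+y_i^2)(\bar p_i-p_i),\qquad\bar m=\sum_Nw_Nm_N .$$

Almost everywhere,

$$\partial_i\log w_N=-\frac{y_i}{10}\big(1\{i\in G_N\}-\bar p_i\big),\qquad\partial_ip_i=-\frac{y_i}{10}\,p_i(1-\bar p_i).\tag{A.8}$$

*Step 1: a lower bound involving $H$.* Let $\theta(p)=p+p(1-p)/4$ and $h_i(y)=\theta(p_i)y_i$. On $[0,1]$ we have $0\le\theta'\le5/4$ and $\theta(p)^2\le p-p(1-p)/2$. By (A.8),

$$2\partial_ih_i-h_i^2\ge p_i(2-y_i^2)+\tfrac14(1+y_i^2)p_i(1-p_i).$$

Summation gives $2\operatorname{div}h-\|h\|^2\ge\sum_Nw_Ng_N+D_1/4$. Next,

$$g_N=g_{G_N}-3|G_N\setminus N|+\sum_{i\in G_N\setminus N}(1+y_i^2),\qquad\sum_Nw_NS_N\ge\max_NS_N-20H.$$

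Write $\zeta=-\nabla\log f$. The function $h$ and its derivatives grow at most polynomially, so integration by parts gives

$$I(f)=E\big[\|\zeta-h\|^2+2\operatorname{div}h-\|h\|^2\big].$$

Combining these relations with (A.5), we obtain

$$I(f)\ge E\Big[\max_NS_N+20C_1\bar m-20H+\tfrac14D_1+D_2+\|\zeta-h\|^2\Big].\tag{A.9}$$

*Step 2: the entropy.* For every core $N'$, Gibbs' inequality and Lemma 4 give

$$H\le\frac1{320}\sum_Nw_N\,q_y(G_N,N')+C_1(m_{N'}+r_{N'}).$$

Average over $N'$ with weights $w_{N'}$. By the triangle inequality, $\sum_{N,N'}w_Nw_{N'}q_y(G_N,N')\le2D_1+D_2$. Thus

$$20H\le\tfrac18D_1+\tfrac1{16}D_2+20C_1\bar m+20C_1\sum_Nw_Nr_N.\tag{A.10}$$

*Step 3: the last term.* The function $\psi=(w_Nf)^{1/2}$ belongs to $H^1(\mathbb R^n)$, and

$$I_N:=4\int\sum_{i\notin N}(\partial_i\psi)^2=E\Big[w_N\sum_{i\notin N}(\zeta_i-\partial_i\log w_N)^2\Big].$$

For an integer $r_0\ge1$ we have $r_N\le r_0+\sum_{r>r_0}r1_{A_{N,r}}$. Hence (A.6) implies

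$$E\sum_Nw_Nr_N\le r_0+1+r_0^{-1}\sum_NI_N.\tag{A.11}$$

By (A.8),

$$\sum_NI_N\le E\sum_i\Big[2(1-p_i)\zeta_i^2+\tfrac1{50}y_i^2\bar p_i(1-\bar p_i)\Big].$$

Here $(1-p_i)\zeta_i^2\le2(\zeta_i-h_i)^2+2y_i^2p_i(1-p_i)$ and $\bar p_i(1-\bar p_i)\le p_i(1-p_i)+\bar p_i-p_i$. Therefore

$$\sum_NI_N\le E\big[4\|\zeta-h\|^2+5D_1+D_2\big].\tag{A.12}$$

Choose $r_0\ge800C_1$. Relations (A.10)–(A.12) yield

$$20EH\le E\Big[\tfrac14D_1+D_2+\|\zeta-h\|^2+20C_1\bar m\Big]+20C_1(r_0+1).$$

Insert this in (A.9). □

PROOF OF THEOREM 1. Put

$$b(\mu)=\min_{G\in\mathcal G}\{\mathrm{MSE}_\mu(G^c)+\lambda m_{G^\circ}\}+C_2 .$$

For a finitely supported prior $\Pi$ with marginal density $f$, the Bayes risk is $n-I(f)$ [Brown (1971)]. Since $E_\mu g_G(Y)=n-\mathrm{MSE}_\mu(G^c)$, Lemma 5 bounds the Bayes risk by $\int b\,d\Pi$.

Let $\Theta\subset\mathbb R^n$ be finite. The vectors in $\mathbb R^\Theta$ which dominate the risk vector of some estimator form a convex set. If this set did not contain $b+1$, separation would give a prior on $\Theta$ with Bayes risk at least $\int b\,d\Pi+1$. So some estimator has risk at most $b+1$ on $\Theta$.

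For each $\mu$, consider the estimators whose risk is at most $b+1$ both at $0$ and at $\mu$. They form a bounded convex subset of $L^2(N(0,I_n);\mathbb R^n)$, which is closed by Fatou's lemma and hence weakly compact. These sets have the finite intersection property. Thus one estimator has risk at most $b(\mu)+1$ for all $\mu$.

In case (ii), $m_{G^\circ}$ is constant. In case (i), (A.5) gives, with $F=G^c$,

$$m_{G^\circ}\le m\big(|F|+2s\,m(|F|)\big)\le C\log\log(|F|+16).\qquad\square$$

PROOF OF THEOREM 2. A shattered set gives a matching of the same size, so the four combinatorial conditions are exclusive and exhaustive.

*Upper bounds.* Any pattern in the family induced by a design is also a pattern in $\mathbf F$. Hence Theorem 1 gives the upper bounds in (iii) and (iv). If no $d+1$ points are shattered, a design induces at most $(n+1)^d$ models, and (1.2) gives the upper bound in (ii). In (i), use $\hat\mu=Y$.

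*Matchings.* Let $\mu=te_j\in\mathbb R^m$ with $j$ uniform, where $m\ge16$ and $t^2\le\frac12\log m$. The mutual information between $j$ and $Y$ is at most $t^2/2$. By Fano's inequality, a draw from the posterior of $j$ is correct with probability

$$\kappa\le(t^2/2+\log2)/\log m\le1/2 .$$

The Bayes risk equals $t^2(1-\kappa)$. Thus

$$\text{Bayes risk}\ \ge t^2/2.\tag{A.13}$$

On a matching of size $m$, the oracle risk is at most 1 at each of these means. Therefore $\rho_m\ge\frac14\log m-1$, which completes (ii).

*Shattered sets.* Divide a shattered set into blocks of size $m=\lceil e^8\rceil$. Use the preceding prior, with $t^2=\frac12\log m$, independently in each block. The Bayes risk is at least 2 per block. The model which keeps exactly the nonzero means has risk 1 per block. This completes (i).

*Trees.* Put $n_0=1$, $M_l=64n_{l-1}$ and $n_l=n_{l-1}M_l$, so that $64n_l=64^{2^l}$. In an $(L,M_L)$-tree, retain a subtree in which each node of level $l-1$ has $M_l$ children. Use its points as the design. Their number is $n'=n_1+\dots+n_L\le64^{2^L}$.

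Let the means be independent, with law $N(0,v_l^2)$ at level $l$, where $v_l=M_l/4$. The Bayes risk is

$$n'-\sum_{l=1}^L\frac{n_l}{1+v_l^2}\ \ge\ n'-\frac L4 .$$

Starting from the root, always move to the child with the smallest $|\mu_i|$. For a standard normal $\xi$, log-concavity of the tail gives $P(|\xi|>t)\le\exp(-t\sqrt{2/\pi})$. So the squared mean selected at level $l$ has expectation at most $\pi v_l^2/M_l^2=\pi/16$. Some model discards exactly this path. Hence the prior expectation of the oracle risk is at most $n'-L+\pi L/16$, and

$$\rho_n(\mathbf F)\ge\Big(\frac34-\frac\pi{16}\Big)L\ge\frac L2\qquad\text{whenever }n\ge64^{2^L}.$$

This completes (iii). □

PROOF OF THEOREM 3. Theorem 1(ii) and Example 1 show that (b) implies (a).

Assume (a). Choose $t\ge2$ with $t^2>2\Psi(3)$, put $\gamma=1-1/t$, and take an integer $m\ge e^{2t^2}$. There are no points $x_1,\dots,x_m$ and functions $\phi_1,\dots,\phi_m\in\Phi$ with

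$$\phi_j(x_j)\ge\gamma,\qquad\sum_{i\ne j}\phi_j(x_i)^2\le1\qquad\text{for all }j.\tag{A.14}$$

Otherwise the oracle risk at each $te_j$ would be at most 3, and (a) would contradict (A.13).

Fix a design. For $c\ge0$, let $U_c$ consist of the indices $j$ for which some $\phi_j\in\Phi$ satisfies $\phi_j(x_j)\ge\gamma$ and $\sum_i\phi_j(x_i)^2\le c$. These sets are nested, and $U_c$ is empty for $c<1/4$.

For $c\ge1/4$, retain each index of $U_c$ independently with probability $1/(4c)$. Given that $j$ is retained, the sum of $\phi_j(x_i)^2$ over the other retained indices is at most 1 with probability at least $3/4$, by Markov's inequality. The retained indices with this property satisfy (A.14), so there are fewer than $m$ of them. Taking expectations gives $|U_c|\le6mc$.

For $\phi\in\Phi$, put $c=\sum_i\phi(x_i)^2$. Outside $U_c$ we have $1-\phi(x_i)>1/t$. Consequently

$$\mathrm{MSE}_\mu(U_c)\le t^2\sum_i(1-\phi(x_i))^2\mu_i^2+6mc\le\max(t^2,6m)\,\mathrm{MSE}_\mu(\phi),$$

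which proves (b). □
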